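\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title{\bf A Short Proof of Optional Stopping Theorems for Bounded Continuity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of X.~Chen's optional stopping theorem for a discrete-time super-martingale that is bounded by a constant strictly before a possibly infinite stopping time. The theorem asserts the optional stopping inequality whenever the stopped value exists and is integrable, and guarantees this condition if the process is non-negative or has uniformly bounded increments. We obtain the stopped value from a single downcrossing, without counting crossings or invoking uniform integrability or a martingale convergence theorem. With one more lemma, the same proof covers right-continuous super-martingales.
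\end{abstract}

\section{Introduction}

Doob's optional stopping theorem \cite{Doob} extends the super-martingale inequality from fixed times to stopping times. Chen \cite[Theorem 1]{Chen} established a version for stopping rules with a \emph{bounded continuity region}: the process stays in a bounded interval until it is stopped, but it may leave by a large jump or never be stopped. His proof takes six lemmas and three separate arguments, and it quotes the martingale convergence theorem.

The shortest earlier route that we know is to dominate the stopped process and appeal to standard results; see \cite[Section 4.8]{Durrett}, or \cite[Theorem 1]{SWKO} for a recent formulation. That route also leaves the main step, the existence of the stopped value, to the convergence theorem. The step cannot be skipped, because Chen's theorem with an identically infinite stopping time says that every bounded super-martingale converges. The classical proofs of convergence construct an infinite sequence of crossing times and estimate the number of crossings \cite{Doob,Dubins,Snell}. Other proofs reduce to square-integrable or uniformly integrable martingales and apply a maximal inequality \cite{Isaac,Lamb}, or approximate cluster values by stopped values \cite{AEI,Chacon}. For continuous time, see also \cite{Ghafari}.

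In this paper, two stopping times replace these constructions. Truncate the stopped process from above at a level $b$. Its mean then decreases to a finite limit. The probability of even one passage from above $b$ to below $a<b$ after time $n$ is at most $(b-a)^{-1}$ times the decrease of the mean that remains after time $n$. This tends to zero, which gives convergence. As a result, all of Chen's theorem follows from one telescoping sum, Fatou's lemma and dominated convergence.

The telescoping sum and the domination argument are standard. The truncation comes from the Doob--Snell crossing inequality, of which our one-passage estimate is a weak form. Deducing convergence from expectations at bounded stopping times is the idea of Austin, Edgar and Ionescu Tulcea \cite{AEI}. Our simplification is the observation that the weak form is immediate and, applied after a late time, is all that is needed. We know no earlier source for this shortcut, although so elementary an argument may have been noticed before.

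Section 2 states the optional stopping theorems, Section 3 recovers the associated maximal inequality, and Section 4 concludes. The proofs are collected in the Appendices. Appendix A alone is the complete proof of the main theorem.

Our notation is as follows. The sets of non-negative integers and non-negative reals are $\mathbb{Z}^+$ and $\mathbb{R}^+$. Processes are defined on a probability space $(\Omega,\F,\Pr)$ with an arbitrary filtration $(\F_t)$. We write $x\wedge y=\min(x,y)$ and $x^-=\max(-x,0)$. The indicator of an event $A$ is $\I_A$, and $\E[X;A]=\E[X\I_A]$. For a super-martingale $U$ and a constant $b$, the process $U\wedge b$ is again a super-martingale, since $\E[U_t\wedge b\mid\F_s]$ is at most $U_s$ and at most $b$ for $s\le t$.

\section{Optional Stopping Theorems}

Stopping times may take the value $\infty$. As in \cite{Chen}, we put
\[
X_\tau=\lim_{t\to\infty}X_{\tau\wedge t},
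\]
and say that $X_\tau$ exists if this limit exists almost surely. Existence is in question only on $\{\tau=\infty\}$. The main result concerns discrete time.

\begin{theorem}\label{main}
Let $(X_k,\F_k)_{k\in\mathbb{Z}^+}$ be a super-martingale, and let $\tau_1,\tau_2$ be stopping times with $\tau_1\le\tau_2$ almost surely. Suppose that, for some constant $C\ge0$, we have $|X_k|\le C$ on $\{\tau_2>k\}$ for every $k$. If
\begin{equation}\label{ex}
X_{\tau_2}\text{ exists and is integrable},
\end{equation}
then $X_{\tau_1}$ also exists and is integrable, and
\begin{equation}\label{ost}
\E[X_{\tau_2}\mid\F_{\tau_1}]\le X_{\tau_1}\ \text{ almost surely},\qquad \E[X_{\tau_2}]\le\E[X_{\tau_1}],
\end{equation}
both being equalities when $X$ is a martingale. Moreover, assumption \eqref{ex} is equivalent to
\begin{equation}\label{neg}
\E[X_{\tau_2}^-;\ \tau_2<\infty]<\infty,
\end{equation}
and it holds in each of the following cases:

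(i) For some constant $\Delta$, $|X_{k+1}-X_k|\le\Delta$ almost surely for every $k$.

(ii) $X$ is non-negative.
\end{theorem}

The proof is in Appendix \ref{appA}.

Theorem \ref{main} is \cite[Theorem 1]{Chen} with criterion \eqref{neg} added. The criterion involves no limit and lets us treat (i) and (ii) together. Its two-sided analogue is the hypothesis of an identity of Klass and de la Pe\~na for stopped martingales \cite[Theorem 3.2]{KP}.

In continuous time, first passage times need not be stopping times in the strict sense. We therefore allow \emph{optional times}, meaning that $\{\tau<t\}\in\F_t$ for all $t$. The $\sigma$-algebra $\F_{\tau+}$ consists of the events $A$ with $A\cap\{\tau<t\}\in\F_t$ for all $t$. Every stopping time $\tau$ is optional, and $\F_\tau\subseteq\F_{\tau+}$.

\begin{theorem}\label{cont}
Let $(X_t,\F_t)_{t\in\mathbb{R}^+}$ be a super-martingale with right-continuous paths, and let $\tau_1,\tau_2$ be optional times with $\tau_1\le\tau_2$ almost surely. Suppose that, for some constant $C\ge0$, we have $|X_t|\le C$ on $\{\tau_2>t\}$ for every $t$. Then all assertions of Theorem \ref{main} hold, with $\F_{\tau_1+}$ in place of $\F_{\tau_1}$ and with case (i) replaced by:

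(i$'$) For some constants $\delta>0$ and $\Delta$, $|X_t-X_s|\le\Delta$ almost surely whenever $|t-s|\le\delta$.

\noindent If $\tau_1$ is a stopping time, they also hold with $\F_{\tau_1}$.
\end{theorem}

The proof is in Appendix \ref{appB}.

Cases (i$'$) and (ii) contain Theorems 2 and 3 of \cite{Chen}. The times considered there are exit times from nested subsets of $[-C,C]$. They are assumed to be the limits of the decreasing exit times on dyadic grids, and so they are optional. Theorem \ref{cont} needs neither the exit-time form nor the assumption on grids.

\section{Maximal Inequalities}

Stopping at a level turns Theorem \ref{cont} into the following known bound.

\begin{theorem}\label{max}
Let $(X_t,\F_t)_{t\in\mathbb{R}^+}$ be a non-negative super-martingale with right-continuous paths. Let $c\ge0$ be a constant such that $\liminf_{t\to\infty}X_t\ge c$ almost surely. Then
\[
\Pr\Big\{\sup_{t\ge0}X_t\ge\gamma\Big\}\le\frac{\E[X_0]-c}{\gamma-c}\qquad\text{for every }\gamma>c.
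\]
\end{theorem}

The proof is in Appendix \ref{appC}.

This gives the upper bound in \cite[Theorem 5]{Chen}. For $c=0$ it is Ville's inequality \cite{Ville}, from which the bounds of \cite[Theorem 6]{Chen} are derived by means of exponential super-martingales. Howard et al.\ \cite{HRMS} give a systematic account of that method.

\section{Conclusion}

For a super-martingale that is bounded by a constant before it is stopped, the stopped value exists and is integrable exactly when \eqref{neg} holds, and the optional stopping inequality then follows. Both facts come directly from optional stopping at bounded times. The first takes one downcrossing of the truncated process, and the second takes dominated convergence. The argument is the same in discrete time and for right-continuous paths.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We start from Doob's theorem for a finite horizon, with its usual proof.

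\begin{lemma}\label{L1}
Let $(U_k,\F_k)_{k\in\mathbb{Z}^+}$ be a super-martingale, let $\sigma,\rho$ be stopping times with $\sigma\le\rho$ almost surely, and let $A\in\F_\sigma$ and $N\in\mathbb{Z}^+$. Then $U_{\sigma\wedge N}$ and $U_{\rho\wedge N}$ are integrable, and $\E[U_{\rho\wedge N};A]\le\E[U_{\sigma\wedge N};A]$.
\end{lemma}

\begin{proof}
Both variables are dominated by $|U_0|+\dots+|U_N|$, and almost surely
\[
\I_A\,(U_{\rho\wedge N}-U_{\sigma\wedge N})=\sum_{k=0}^{N-1}\I_{A\cap\{\sigma\le k<\rho\}}\,(U_{k+1}-U_k).
\]
Each term has non-positive mean, because $A\cap\{\sigma\le k<\rho\}\in\F_k$.
\end{proof}

\subsection{Proof of the Optional Stopping Inequality under Assumption (\ref{ex})}\label{A1}

Since $\tau_1=\infty$ forces $\tau_2=\infty$ almost surely, $X_{\tau_1}$ exists. For $i=1,2$, the time $\tau_i\wedge N$ is either smaller than $\tau_2$ or equal to it, so
\[
|X_{\tau_i\wedge N}|\le C+|X_{\tau_2}|\quad\text{almost surely}.
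\]
Hence $X_{\tau_1}$ is integrable, and Lemma \ref{L1} and dominated convergence give $\E[X_{\tau_2};A]\le\E[X_{\tau_1};A]$ for all $A\in\F_{\tau_1}$. As $X_{\tau_1}$ is the limit of the $\F_{\tau_1}$-measurable variables $X_{\tau_1\wedge N}$, this proves \eqref{ost}. If $X$ is a martingale, apply the result to $-X$ as well.

\subsection{Proof of the Equivalence of (\ref{ex}) and (\ref{neg})}\label{A2}

Clearly \eqref{ex} implies \eqref{neg}. Assume \eqref{neg} and put $Y_t=X_{\tau_2\wedge t}$. Then $Y_t\ge-W$ for all $t$, where $W=C+X_{\tau_2}^-\I_{\{\tau_2<\infty\}}$ is integrable.

Fix rationals $a<b$ and put $Z_t=Y_t\wedge b$. For bounded stopping times $\sigma\le\rho$, Lemma \ref{L1} applied to $X\wedge b$ at $\sigma\wedge\tau_2$ and $\rho\wedge\tau_2$ gives
\begin{equation}\label{mono}
\E[Z_\rho]\le\E[Z_\sigma].
\end{equation}
In particular, $\E[Z_n]$ decreases to a limit $\ell$, which is finite because $Z_n\ge(-W)\wedge b$. For integers $0\le n\le N$, let
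\[
\alpha=\inf\{t\ge n:Y_t>b\},\qquad\beta=\inf\{t\ge\alpha:Y_t<a\},
\]
where $\inf\emptyset=\infty$. Then
\[
(b-a)\,\I_{\{\beta\le N\}}\le Z_{\alpha\wedge N}-Z_{\beta\wedge N}.
\]
Indeed, both sides vanish if $\alpha>N$. Otherwise $Z_{\alpha\wedge N}=b$, while $Z_{\beta\wedge N}$ is always at most $b$ and is at most $a$ if $\beta\le N$. Taking expectations and using \eqref{mono} for $n\le\alpha\wedge N$ and for $\beta\wedge N\le N$, we get
\[
(b-a)\Pr\{\beta\le N\}\le\E[Z_n]-\E[Z_N].
\]
On the event $D=\{\liminf_{t\to\infty}Y_t<a<b<\limsup_{t\to\infty}Y_t\}$ the time $\beta$ is finite. Letting $N\to\infty$ therefore gives $(b-a)\Pr(D)\le\E[Z_n]-\ell$, and letting $n\to\infty$ gives $\Pr(D)=0$.

Since this holds for all rational $a<b$, the limit $X_{\tau_2}=\lim_{t\to\infty}Y_t$ exists in $[-W,\infty]$ almost surely. By Fatou's lemma and Lemma \ref{L1}, $\E[X_{\tau_2}]\le\liminf_{N\to\infty}\E[Y_N]\le\E[X_0]$. Thus $X_{\tau_2}$ is integrable.

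\subsection{Proof of (\ref{neg}) in Cases (i) and (ii)}

In case (i), $|X_{\tau_2}|\le|X_{\tau_2-1}|+\Delta\le C+\Delta$ almost surely on $\{0<\tau_2<\infty\}$, and $X_{\tau_2}=X_0$ on $\{\tau_2=0\}$. In case (ii), the expectation in \eqref{neg} is zero. Theorem \ref{main} is proved. \hfill$\Box$

\section{Proof of Theorem \ref{cont}}\label{appB}

We need the continuous-time form of Lemma \ref{L1}, which is also Doob's. Dyadic approximation and truncation are the usual tools (compare \cite[Section 2.2]{EK}). Truncating on both sides lets us pass to the limit without backward martingales or uniform integrability.

\begin{lemma}\label{L2}
Lemma \ref{L1} holds for a super-martingale $(U_t,\F_t)_{t\in\mathbb{R}^+}$ with right-continuous paths, optional times $\sigma,\rho$ with $\sigma\le\rho$ almost surely, and $A\in\F_{\sigma+}$.
\end{lemma}

\begin{proof}
Put $\sigma_m=2^{-m}(\lfloor2^m\sigma\rfloor+1)$, with $\sigma_m=\infty$ if $\sigma=\infty$, and define $\rho_m$ likewise. For $t$ in the grid $2^{-m}\mathbb{Z}^+$ we have $\{\sigma_m\le t\}=\{\sigma<t\}$, and similarly for $\rho$. So Lemma \ref{L1} applies on this grid to $\sigma_m$, $\rho_m$ and $A$. By right-continuity,
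\[
S_m:=U_{\sigma_m\wedge N}\to S:=U_{\sigma\wedge N},\qquad R_m:=U_{\rho_m\wedge N}\to R:=U_{\rho\wedge N}.
\]
For $L\ge0$, Lemma \ref{L1} applied to the super-martingale $(U+L)\wedge0$ at the times $\rho_m$ and $\infty$ gives
\[
\E[(R_m+L)^-]\le\varepsilon_L:=\E[(U_N+L)^-].
\]
In particular, $\E[|R_m|]=\E[R_m]+2\E[R_m^-]\le\E[U_0]+2\varepsilon_0$, so $R$ is integrable by Fatou's lemma. The same reasoning applies to $S$.

The function $f_L(x)=(x\wedge L)+(x+L)^-$ truncates $x$ to $[-L,L]$. By Lemma \ref{L1} for $U\wedge L$,
\[
\E[f_L(R_m)-f_L(S_m);A]\le\E[(R_m\wedge L)-(S_m\wedge L);A]+\E[(R_m+L)^-]\le\varepsilon_L.
\]
Bounded convergence as $m\to\infty$ yields $\E[f_L(R)-f_L(S);A]\le\varepsilon_L$. As $L\to\infty$, dominated convergence shows that the left side tends to $\E[R-S;A]$ and the right side to $0$.
\end{proof}

Sections \ref{A1} and \ref{A2} now apply as written, with optional times, with $\F_{\tau_1+}$, and with Lemma \ref{L2} in place of Lemma \ref{L1}. We check the consequences of right-continuity that they use.

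\begin{itemize}
\item For an optional time $\sigma$, the variable $X_{\sigma\wedge t}=\lim_mX_{\sigma_m\wedge t}$ is $\F_t$-measurable. So $Y$ is adapted and right-continuous, and its upper and lower limits can be taken along the rationals.

\item On $\{\tau_1\le t\}$ we have $X_{\tau_1\wedge N}=X_{\tau_1\wedge N\wedge t}$. Hence $X_{\tau_1\wedge N}$ is $\F_{\tau_1+}$-measurable, and it is $\F_{\tau_1}$-measurable if $\tau_1$ is a stopping time. This also gives the last assertion of the theorem.

\item We have $Y_\alpha\ge b$ if $\alpha<\infty$ and $Y_\beta\le a$ if $\beta<\infty$. Both times are optional because, with $q$ ranging over the rationals,
\[
\{\alpha<t\}=\bigcup_{n\le q<t}\{Y_q>b\},\qquad\{\beta<t\}=\bigcup_{0\le q<t}\{\alpha<q,\ Y_q<a\}.
\]
\end{itemize}

It remains to verify \eqref{neg}, which is trivial in case (ii). In case (i$'$), outside one null set, $|X_t-X_s|\le\Delta$ for all rational $s,t\ge0$ with $|t-s|\le\delta$. If $0<\tau_2<\infty$, choose a rational $s\in[0,\tau_2)$ with $\tau_2-s<\delta$ and let $t\downarrow\tau_2$ through the rationals. This gives $|X_{\tau_2}|\le C+\Delta$. Since $X_{\tau_2}=X_0$ on $\{\tau_2=0\}$, \eqref{neg} follows. \hfill$\Box$

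\section{Proof of Theorem \ref{max}}\label{appC}

Let $c<\lambda<\gamma$ and $\tau=\inf\{t\ge0:X_t>\lambda\}$. Like $\alpha$ above, $\tau$ is optional, and $0\le X_t\le\lambda$ for $t<\tau$. Case (ii) of Theorem \ref{cont} with $\tau_1=0$ and $\tau_2=\tau$ gives
\[
\E[X_0]\ge\E[X_\tau]\ge\lambda\Pr\{\tau<\infty\}+c\Pr\{\tau=\infty\}\ge c+(\lambda-c)\Pr\Big\{\sup_{t\ge0}X_t\ge\gamma\Big\}.
\]
Letting $\lambda\uparrow\gamma$ gives the bound. \hfill$\Box$

\end{document}
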